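\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PV}{P_{\leq d}}
\newcommand{\PVH}{\hat{P}_{\leq d}}
\newcommand{\ld}{\lambda}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The reconstruction error of Gaussian kernel PCA\\ on the ball, the cube and the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uncentered PCA with a fixed Gaussian kernel, for $n$ observations with a positive Lipschitz density in fixed dimension $D$. With high probability, the reconstruction error is $1+o(1)$ times the minimal one up to ranks of order $(n\log n)^{D/(D+1)}$ on the ball and $(n\log^Dn)^{1/2}$ on the cube. These orders are sharp: at every rank between a constant multiple of the threshold and a small multiple of $n$, at least a power of $n$ is lost, and we determine the order of the logarithm of the loss. On the sphere, the loss is bounded in probability up to ranks of order $n$, provided that the rank completes a cluster of eigenvalues.
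\end{abstract}

\section{Introduction and Notation}

For smooth kernels, the minimal reconstruction error of kernel principal component analysis (PCA) decays nearly exponentially in the number of components; see Belkin \cite{Belkin}. It soon falls below every inverse power of the sample size. We ask for how many components the empirical subspace can follow this decay, and we answer the question for the Gaussian kernel on three basic domains.

Let $X,X_1,\dots,X_n$ be independent with law $\mu$ on a compact subset $\Omega$ of a Euclidean space. Fix $\kappa>0$, let $\Phi(x)=\exp(-\kappa|x-\cdot|^2/2)$, and let $(\cH,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be the Hilbert space of functions on the Euclidean space with the reproducing property $f(x)=\langle f,\Phi(x)\rangle$. For an orthogonal projection $P$ on $\cH$, set
\[
\rho_P(x)=\|\Phi(x)-P\Phi(x)\|^2,\qquad R(P)=\E\rho_P(X),\qquad R_n(P)=\frac1n\sum_{i=1}^n\rho_P(X_i).
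\]
Let $\PV$ and $\PVH$ minimize $R$ and $R_n$ among the projections of rank $d$. We study the oracle inequality
\begin{equation}\label{oracle}
R(\PVH)\leq C\,R(\PV).
\end{equation}

The bounds of Shawe-Taylor, Williams, Cristianini and Kandola \cite{SWCK} and of Blanchard, Bousquet and Zwald \cite{BBZ} have remainders of order at least $1/n$. Those of Rudi, Canas and Rosasco \cite{RCR} stop improving when the eigenvalues reach $(\log n)/n$. In our setting, such bounds can give \eqref{oracle} only for $d$ at most polylogarithmic in $n$. Building on Rei\ss{} and Wahl \cite{RW}, Milbradt and Wahl \cite{MW} proved \eqref{oracle} for all $d\leq cn$ under nearly exponential eigenvalue decay, with kernel methods as a motivation. However, they assume independent sub-Gaussian Karhunen--Lo\`eve coefficients. In kernel PCA, all these coefficients are functions of the single point $X$, and their theorem does not apply.

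We show that the range of \eqref{oracle} depends on the boundary of $\Omega$. In dimension $D$, it ends at ranks of order
\[
(n\log n)^{D/(D+1)}\ \text{ on the ball},\qquad (n\log^Dn)^{1/2}\ \text{ on the cube}.
\]
Beyond these thresholds, and for $d\leq cn$, we give upper and lower bounds of the same order for $\log(R(\PVH)/R(\PV))$. On the sphere, we recover the range $d\leq cn$ of \cite{MW}, with no logarithmic factor, for ranks that complete a cluster of eigenvalues. All results assume a positive Lipschitz density.

We use the following notation. The operators $\Sigma=\E\,\Phi(X)\otimes\Phi(X)$ and $\hat\Sigma=n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$ have eigenvalues $\ld_1\geq\ld_2\geq\dots$ and $\hat\ld_1\geq\hat\ld_2\geq\dots$, with orthonormal eigenvectors $u_j$ and $\hat u_j$. We take the $\hat u_j$ to be a basis of $\cH$. Then $\PV$ and $\PVH$ project onto the first $d$ eigenvectors. We write $\mu_n$ for the empirical measure and use the subscripts $\mu$ and $n$ for norms and inner products in $L^2(\mu)$ and $L^2(\mu_n)$. Thus $\langle f,\Sigma g\rangle=\langle f,g\rangle_\mu$, $\langle f,\hat\Sigma g\rangle=\langle f,g\rangle_n$ and
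\[
R(\PV)=\sum_{j>d}\ld_j,\qquad R(\PVH)=\sum_{j>d}\|\hat u_j\|_\mu^2 .
\]

\section{Main results}

\begin{assumption}\label{Ass}
For some $D\geq1$, the set $\Omega$ is the unit sphere $S^D\subset\R^{D+1}$, the closed unit ball of $\R^D$, or the cube $[-1,1]^D$. The law $\mu$ has a strictly positive Lipschitz density with respect to the surface or Lebesgue measure on $\Omega$.
\end{assumption}

All constants in this paper depend only on $\Omega$, $\mu$ and $\kappa$. We set $s=D$ for the sphere, $s=D+1$ for the ball and $s=2D$ for the cube. In the last two cases, the relevant parameter is
\[
\Delta=\Big(\frac{d^{s/D}}{n}\Big)^{1/(s-D)}=
\begin{cases}d^{1+1/D}/n&\text{for the ball},\\ (d^2/n)^{1/D}&\text{for the cube}.\end{cases}
\]

\begin{theorem}\label{ThmB}
Grant Assumption \ref{Ass} and let $\Omega$ be the ball or the cube. There are constants $c_1,\dots,c_4,C_1,C_2,C_3>0$ such that for $n\geq C_1$, with probability at least $1-1/n$, the following statements hold for all $1\leq d\leq c_1n$.
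\begin{itemize}
\item[(i)] If $\Delta\leq c_2\log n$, then $R(\PVH)\leq(1+n^{-c_3})R(\PV)$.
\item[(ii)] If $\Delta\geq c_2\log n$, then $R(\PVH)\leq e^{C_2\Delta}R(\PV)$.
\item[(iii)] If $\Delta\geq C_3\log n$, then $R(\PVH)\geq e^{c_4\Delta}R(\PV)$.
\end{itemize}
\end{theorem}

The thresholds in the introduction are the solutions of $\Delta=\log n$.

For the sphere, let $N_\ell$ be the dimension of the space of polynomials of degree at most $\ell$ on $S^D$. The eigenvalues with indices in $(N_\ell,N_{\ell+1}]$ agree up to constant factors (see Section \ref{SecS}), and we call them a cluster.

\begin{theorem}\label{ThmS}
Grant Assumption \ref{Ass} and let $\Omega$ be the sphere. There are constants $c_1,C_1,C_2>0$ such that for $n\geq C_1$ there is an event $\cE$ of probability at least $1-1/n$ with
\[
\E\big[R(\PVH)\1_\cE\big]\leq C_2R(\PV)\qquad\text{for all $d\leq c_1n$ of the form $d=N_\ell$}.
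\]
\end{theorem}

\section{Examples and discussion}

On the interval $[-1,1]$ we have $\Delta=d^2/n$. Kernel PCA is then asymptotically exact up to order $\sqrt{n\log n}$ components, and it loses a factor $\exp(\Theta(d^2/n))$ for $C\sqrt{n\log n}\leq d\leq cn$. On a logarithmic scale, the optimal rate nevertheless survives up to ranks of order $n$.

\begin{corollary}\label{CorRate}
On the event of Theorem \ref{ThmB}, we have $R(\PVH)\leq R(\PV)^{1-C/\log d}$ for all $C\leq d\leq c_1n$, where $C$ is a constant.
\end{corollary}

On the sphere, the oracle inequality extends to ranks inside a cluster, with a constant that deteriorates only near its upper end.

\begin{corollary}\label{CorS}
In the setting of Theorem \ref{ThmS}, let $N_\ell\leq d<N_{\ell+1}$, $d\leq c_1n$ and $t\geq1$. Then, with probability at least $1-1/n-1/t$,
\[
R(\PVH)\leq Ct\,\frac{N_{\ell+1}-N_\ell}{N_{\ell+1}-d}\,R(\PV).
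\]
\end{corollary}

On the circle, the fraction is at most $2$. We do not know whether it can be removed for $D\geq2$.

Let us compare Theorem \ref{ThmB} with the main theorem of \cite{MW}. The latter bounds $R(\PVH)$ by $CR(P_{\leq d'})$ if $\ld_{d'}\geq2\ld_{d+1}$ and $\max(d',R(\PV)/\ld_{d'})\leq cn$. Centering is no obstacle to the comparison, since multiplying $\Phi(X)$ by a random sign changes neither $\Sigma$ nor $\hat\Sigma$. For the largest $d'$ with $\ld_{d'}\geq2\ld_{d+1}$, we have $R(P_{\leq d'})\leq(2d+1)R(\PV)$, and Lemma \ref{LemRed} below gives $R(\PV)/\ld_{d'}\leq Cd$. So the eigenvalue conditions of \cite{MW} hold up to $d$ of order $n$, while by (iii) the conclusion fails once $\Delta\geq C\log n$.

The loss is a form of the Runge phenomenon. Coppersmith and Rivlin \cite{CR} showed that a polynomial of degree $d$ that is bounded by one at $n$ equispaced points can be as large as $\exp(\Theta(d^2/n))$; see also \cite{PTK}. That is a statement about the worst polynomial. Part (iii) shows that PCA actually incurs the corresponding loss, at every rank in its range.

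The exponent $s/D$ is familiar from polynomial least squares \cite{CDL,DC}. There, matrix concentration makes $\|\cdot\|_n$ and $\|\cdot\|_\mu$ equivalent if $n\geq Cd^{s/D}\log d$. Our positive results need only $n\geq Cd^{1+1/D}/\log d$ on the ball, $n\geq Cd^2/\log^Dd$ on the cube and $n\geq Cd$ on the sphere. To reach these sample sizes, we show that the eigenfunctions near index $d$ carry little mass near the boundary, and that on the sphere the gaps in the sample can be filled at a summable cost. The second argument also bounds the expected error of unweighted polynomial least squares on the sphere, on a high-probability event, with a number of independent points proportional to the dimension (Lemma \ref{LemLS}).

\section{Proof of Theorem \ref{ThmB}}

The constants $c,C>0$ may differ at each occurrence, and $n$ is large. We call an event \emph{likely} if its probability is at least $1-n^{-3}$. We shall intersect at most $Cn$ likely events. Everything up to and including Lemma \ref{LemBlock} holds for all three domains.

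We first pass to polynomials. With $\omega(x)=e^{-\kappa|x|^2/2}$, the functions $e_\alpha(x)=\omega(x)(\kappa^{|\alpha|}/\alpha!)^{1/2}x^\alpha$ form an orthonormal basis of $\cH$ \cite{SHS}. Note that $c\leq\omega\leq1$ on $\Omega$. Let $\cH_M$ be the span of the $e_\alpha$ with $|\alpha|\leq M$. Given an integer $m$, we set $M=10m$, let $\Pi$ be the orthogonal projection onto $\cH_M$, and let
\[
\cU=\operatorname{span}\{u_j:\ld_j\geq m^{-3m}\}.
\]
In the proofs of both theorems, we will have $m\geq n^c$ and $M^D\leq Cn$.

\begin{lemma}\label{LemRed}
Let $m\geq C$.
\begin{itemize}
\item[(a)] We have $\rho_\Pi\leq m^{-5m}$ on $\Omega$. If $F$ is a polynomial of degree at most $m$ in $x_1,\dots,x_D$, then $\|\omega F\|^2\leq m^{2m}\|\omega F\|_\mu^2$. If $d\leq(m/D)^D$, then $\ld_{d+1}\geq m^{-2m}$.
\item[(b)] For $f\in\cU$, we have $\sup_\Omega|f-\Pi f|\leq m^{-m}\|f\|_\mu$. Moreover, $\dim\cU\leq CM^D$, and $\sum_{j:\ld_j\leq b}\ld_j\leq CM^Db$ for all $b\geq m^{-3m}$.
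\item[(c)] Let $\nu,\nu'$ be probability measures on $\Omega$ and let $\Gamma\geq1$. If $\int f^2d\nu\leq\Gamma\int f^2d\nu'$ for all $f\in\cH_M$, then every orthogonal projection $P$ satisfies
\[
\textstyle\int\rho_P\,d\nu\leq6\Gamma\big(\int\rho_P\,d\nu'+m^{-5m}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\rho_\Pi(x)=e^{-\kappa|x|^2}\sum_{j>M}(\kappa|x|^2)^j/j!\leq(\kappa D)^{M+1}/(M+1)!$. The law of the first $D$ coordinates of $X$ has a density bounded from below on a cube around the origin. Expanding $F$ in Legendre polynomials on this cube shows that its coefficients are at most $C^m\|\omega F\|_\mu$ in modulus. Hence $\|\omega F\|^2\leq C^mm!\,\|\omega F\|_\mu^2$. These $F$ form a space of dimension larger than $(m/D)^D$, so the last claim follows from the max-min principle.

(b) The first claim follows from (a) and $\|f\|^2\leq m^{3m}\|f\|_\mu^2$. The vectors $\Pi\Phi(x)$, $x\in\Omega$, span a space of dimension at most $CM^D$. Therefore $\sum_{j>CM^D}\ld_j\leq m^{-5m}$, which gives the other two claims.

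(c) Let $v$ run through an orthonormal basis of $\ker P$. Then $\rho_P=\sum_vv^2$ and $\sum_v(v-\Pi v)^2\leq\rho_\Pi$. Apply the hypothesis to each $\Pi v$, and use $(a+b)^2\leq2a^2+2b^2$ twice.
\end{proof}

For a finite-dimensional space $U$ of continuous functions on $\Omega$, let $K_U(x)=\sup\{f(x)^2:f\in U,\|f\|_\mu\leq1\}$. The next lemma is the rectangular matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}, written in orthonormal bases of $U$ and $V$.

\begin{lemma}\label{LemBern}
Let $G\subset\Omega$ be measurable. Suppose that $K_UK_V\leq b^2$ on $G$, and that $\int_GK_Vf^2d\mu\leq v\|f\|_\mu^2$ and $\int_GK_Ug^2d\mu\leq v\|g\|_\mu^2$ for all $f\in U$, $g\in V$. Then, for $\delta>0$, with probability at least $1-(\dim U+\dim V)\exp(-n\delta^2/(2v+2b\delta))$,
\[
\Big|\int_Gfg\,d(\mu_n-\mu)\Big|\leq\delta\|f\|_\mu\|g\|_\mu\qquad\text{for all }f\in U,\ g\in V.
\]
\end{lemma}

Next, we lift $\Omega$ to a closed manifold $\cM$ and define two functions $w,\sigma$ on it.
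\begin{itemize}
\item For the sphere, $\cM=\Omega$ and $w=\sigma=1$.
\item For the ball, $\cM=S^D$ is mapped onto $\Omega$ by dropping the last coordinate, and $w=\sigma=|y_{D+1}|$.
\item For the cube, $\cM=(S^1)^D\subset\R^{2D}$ is mapped onto $\Omega$ by $x_i=\cos\theta_i$, and $w=\prod_i|\sin\theta_i|$, $\sigma=\min_i|\sin\theta_i|$.
\end{itemize}
We lift each $X_i$ to a uniformly chosen preimage, and keep the same symbols for lifted points, functions and measures. The density of $\mu$ on $\cM$ then lies between $cw$ and $Cw$. The function $\sigma$ is $1$-Lipschitz on $\cM$, and $w\geq\sigma^{s-D}$. For the ball and the cube,
\begin{equation}\label{dil}
\{\sigma\geq\varepsilon\}=t\Omega\qquad\text{with }t=\sqrt{1-\varepsilon^2}.
\end{equation}

Angular coordinates, composed with finitely many rotations, give charts $\Theta:\R^D\to\cM$ and a constant $a>0$ with the following properties. Each chart is a diffeomorphism onto its image near $[-2a,2a]^D$, and the images of $[-a,a]^D$ cover $\cM$. If $F$ is a polynomial of degree $N$, then $F\circ\Theta$ is a trigonometric polynomial of degree at most $N$ in each variable. So Bernstein's inequality gives
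\begin{equation}\label{bern}
|\partial^\alpha(F\circ\Theta)|\leq N^{|\alpha|}\max_\cM|F|.
\end{equation}
In particular, $|F|$ exceeds half its maximum on a ball of radius $c/N$ in $\cM$. Such a ball has volume at least $cN^{-D}$ and $\mu$-measure at least $cN^{-s}$. We apply this to $F$ and to $F^2w$, noting that $w$ is the modulus of a polynomial. For $F$ of degree at most $2M$, we get
\begin{equation}\label{nik}
F(y)^2\leq C\min\big(M^s,M^D/w(y)\big)\|F\|_\mu^2,\qquad y\in\cM.
\end{equation}
The same bound holds on $\cH_M$ and, by Lemma \ref{LemRed}(b), on $\cU$.

To localize, we use the Fej\'er polynomial $\Psi_j$ of degree $j-1$, defined by $\Psi_j(\cos\theta)=\sin^2(j\theta/2)/(j\sin(\theta/2))^2$. It satisfies
\begin{equation}\label{fejer}
0\leq\Psi_j(\cos\theta)\leq\min\Big(1,\frac{\pi^2}{j^2\theta^2}\Big)\ \text{ on }[0,\pi],\qquad\Psi_j(\cos\theta)\geq\frac12\ \text{ on }[0,1/j].
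\end{equation}
For $x\in\cM$ and an integer $1\leq q\leq M$, let $\psi_{x,q}(y)=\Psi_{\lfloor M/q\rfloor}(x\cdot y/|x|^2)^q$. This polynomial has degree at most $M$, equals one at $x$, and satisfies
\begin{equation}\label{loc}
0\leq\psi_{x,q}(y)\leq\min\Big(1,\frac{Cq}{M|x-y|}\Big)^{2q},\qquad y\in\cM.
\end{equation}

Let $B\geq8$ be an even integer, to be chosen depending only on $D$. Divide $\R^D$ into half-open cubes of side $1/(BM)$, and call their images under a chart \emph{cells}. For an integer $1\leq r\leq aM$, an \emph{$r$-block} is the image of a cube that consists of $(Br)^D$ grid cubes and meets $[-a,a]^D$. There are at most $CM^D$ such blocks. Their diameters are at most $Cr/M$, and every point of $\cM$ lies in at least one and at most $Cr^D$ of them. A block is \emph{good} if at least half of its cells contain a sample point, and \emph{bad} otherwise.

\begin{lemma}\label{LemBlock}
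There are constants $c_0>0$ and $C_0\geq1$ such that the following holds.
\begin{itemize}
\item[(a)] For all $f\in\cH_M$, $x\in\cM$ and $q$ as above, there is $y\in\cM$ such that, for every $r$ and every good $r$-block $Q$ containing $y$,
\[
|f(x)|\leq Ce^{C_0r}\max_{X_i\in Q}|f(X_i)|\,\psi_{x,q}(X_i).
\]
\item[(b)] If all $r$-blocks are good, then for all $f\in\cH_M$ and $0<\varepsilon\leq1$,
\[
\int_{\{w\leq\varepsilon\}}f^2d\mu\leq Ce^{2C_0r}\varepsilon\,nM^{-D}\|f\|_n^2 .
\]
\item[(c)] Suppose that $\Lambda:=c_0nM^{-s}r^{s-D}\geq6$. Then each $r$-block is bad with probability at most $\exp(-\Lambda r^D)$. Each $r'$-block contained in $\{\sigma\geq r/M\}$ is bad with probability at most $\exp(-\Lambda r'^D)$.
\end{itemize}
\end{lemma}

Part (a) combines a local polynomial approximation, as in proofs of the Logvinenko--Sereda theorem \cite{Kov}, with Yomdin's approach to discrete Remez inequalities \cite{Yomdin}. We use two facts about a non-zero polynomial $p$ of degree at most $k$ on $\R^D$. By Brudnyi and Ganzburg \cite{BG}, if $E$ is a subset of positive measure of a convex body $W$, then
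\begin{equation}\label{remez}
\sup_W|p|\leq\big(4D|W|/|E|\big)^k\sup_E|p|.
\end{equation}
By Wongkew \cite{Wongkew}, the points of $[0,1]^D$ within distance $\varepsilon\leq1/k$ of $\{p=0\}$ have volume at most $C_Dk\varepsilon$.

\begin{proof}
(a) Let $F=\psi_{x,q}f/\omega$ and let $y$ maximize $|F|$ on $\cM$. We may assume $|F(y)|=1$. Identify $Q$ with the unit cube through its chart. Let $k=400D^2r$, and let $p$ be the Taylor polynomial of $F$ at $y$ of degree $k-1$. By \eqref{bern},
\[
|F-p|\leq(2Dr)^k/k!\leq(64D)^{-k}\qquad\text{on }Q.
\]
Put $b=\max_{X_i\in Q}|F(X_i)|+(64D)^{-k}$. At least half of the cells contain a point where $|p|\leq b$. By Wongkew's bound with $\varepsilon=\sqrt D/(Br)$, at most a quarter of the cells meet $\{p^2=4b^2\}$, if $B$ is large enough. Hence $|p|\leq2b$ on a quarter of $Q$, and \eqref{remez} gives $1=|p(y)|\leq2b(16D)^k$. It follows that $1\leq4(16D)^k\max_{X_i\in Q}|F(X_i)|$. Since $|f(x)|\leq|F(x)|\leq1$, this proves (a).

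(b) Part (a) with $q=D$ gives $f(x)^2\leq Ce^{2C_0r}\sum_if(X_i)^2\psi_{x,D}(X_i)^2$. By \eqref{loc}, the integral of $x\mapsto\psi_{x,D}(X_i)^2$ with respect to volume is at most $CM^{-D}$.

(c) The zero set of $\sigma$ is a finite union of smooth closed hypersurfaces. So for small $c$, the set $\{\sigma\leq cr/M\}$ occupies at most an eighth of any $r$-block, measured in its chart. Three quarters of the $N=(Br)^D$ cells therefore have $\sigma>cr/M$ on half of their volume. These cells have measure at least $\Lambda/n$, for a suitable $c_0$. In a bad block, at least $N/4$ of them are empty. This has probability at most $2^Ne^{-\Lambda N/4}\leq e^{-\Lambda N/8}\leq e^{-\Lambda r^D}$. For the second claim, all cells have measure at least $\Lambda/n$, and the same count applies.
\end{proof}

For the rest of this section, $\Omega$ is the ball or the cube. For $0<t<1$, define $T_t$ on $\cH$ by $T_te_\alpha=t^{|\alpha|}e_\alpha$, so that $T_tf(x)=f(tx)\omega(x)/\omega(tx)$. A general polynomial of degree $M$ can concentrate on $\{\sigma\leq C/M\}$. The following dilation argument, in the spirit of Rellich's identity, shows that eigenfunctions from a narrow part of the spectrum cannot.

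\begin{lemma}\label{LemShell}
Let $V\subset\cU$ be spanned by eigenfunctions whose eigenvalues lie within a factor $M^{s+D+3}$ of each other. Then, for all $g\in V$,
\[
\sup_\Omega g^2\leq CM^{s-1/4}\|g\|_\mu^2,\qquad\int K_\cU\,g^2d\mu\leq CM^{s-1/4}\|g\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
Let $\|g\|_\mu=1$, let $\varepsilon=M^{-3/4}$, and let $t$ be as in \eqref{dil}, so that $1-t\leq M^{-3/2}$. Suppose first that $g$ involves only eigenvalues in $[b,2b]$. Then $\|g\|\,\|\Sigma g\|\leq\sqrt2$, and Lemma \ref{LemRed}(a) gives
\begin{align*}
1-\langle T_tg,g\rangle_\mu&=\langle(I-T_t)\Pi g,\Sigma g\rangle+\langle(I-\Pi)(I-T_t)g,g\rangle_\mu\\
&\leq\sqrt2M(1-t)+m^{-m}.
\end{align*}
Hence $\|T_tg\|_\mu\geq1-CM^{-1/2}$. Since $\omega$ and the density of $\mu$ on $\Omega$ are positive and Lipschitz, a change of variables gives $\|T_tg\|_\mu^2\leq(1+C(1-t))\int_{t\Omega}g^2d\mu$. So the mass of $g^2$ outside $t\Omega$ is at most $CM^{-1/2}$. A general $g\in V$ is an orthogonal sum of at most $C\log M$ such functions. By the Cauchy--Schwarz inequality,
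\begin{equation}\label{layer}
\int_{\{\sigma<\varepsilon\}}g^2d\mu\leq CM^{-1/2}\log M.
\end{equation}

By \eqref{nik}, we have $K_\cU\leq CM^s$ everywhere and $K_\cU\leq CM^{s-1/4}$ on $\{\sigma\geq\varepsilon/2\}$. Together with \eqref{layer}, this gives the second claim, and also the first one on $\{\sigma\geq\varepsilon/2\}$. If $\sigma(x)<\varepsilon/2$, then $\psi_{x,D}^2\leq C/M$ on $\{\sigma\geq\varepsilon\}$ by \eqref{loc}. Applying \eqref{nik} to $\psi_{x,D}\Pi g/\omega$ and using \eqref{layer}, we get $g(x)^2\leq CM^{s-1/2}\log M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmB}(i)]
Take $m=\lceil D(n(c_2\log n)^{s-D})^{1/s}\rceil$. Then all ranks in (i) satisfy $d\leq(m/D)^D$, and $n\leq M^s\leq Cn(c_2\log n)^{s-D}$.

\emph{Step 1: a weak comparison of the norms.} Let $r=\lceil(\log M)/(100C_0)\rceil$. The number $\Lambda$ in Lemma \ref{LemBlock}(c) exceeds any given constant if $c_2$ is small. We fix $c_2$ such that it is likely that all $r$-blocks are good. With $\varepsilon=M^{D-s+1/50}$, Lemma \ref{LemBlock}(b) gives $\int_{\{w\leq\varepsilon\}}f^2d\mu\leq CM^{1/25}\|f\|_n^2$ on $\cH_M$. On $G=\{w>\varepsilon\}$, we have $K_{\cH_M}\leq CM^{s-1/50}$. By Lemma \ref{LemBern}, it is thus likely that $\int_Gf^2d\mu\leq\|f\|_n^2+\|f\|_\mu^2/2$ on $\cH_M$. Adding the two bounds and using Lemma \ref{LemRed}(b), we get
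\begin{equation}\label{weak}
\|f\|_\mu^2\leq\Gamma\|f\|_n^2\quad\text{for all }f\in\cU,\qquad\Gamma=M^{1/20}.
\end{equation}

\emph{Step 2: splitting the spectrum.} Let $\ld=\ld_{d+1}$. Decompose $\cH=U\oplus V\oplus W$ into the spectral subspaces of $\Sigma$ for the eigenvalues above, in and below $[M^{-s-D-2}\ld,M\ld]$. By Lemma \ref{LemRed}(a), $U\oplus V\subset\cU$. Let $P$ project onto $U\oplus V$. Lemma \ref{LemRed}(b) gives $R(P)\leq CM^{-s-2}\ld$. By \eqref{nik} and Lemma \ref{LemRed}(c), with a point mass for $\nu$,
\begin{equation}\label{far}
\sup_\Omega\rho_P\leq CM^{-2}\ld .
\end{equation}
By Lemma \ref{LemShell}, Lemma \ref{LemBern} applies to $\cU$ and $V$ with $G=\Omega$, $v=CM^{s-1/4}$ and $b=CM^{s-1/8}$. For $\delta=M^{-1/10}$, the exponent there is at least $cM^{1/40}/\log^Dn$. So it is likely that
\begin{equation}\label{cross}
|\langle f,g\rangle_n-\langle f,g\rangle_\mu|\leq\delta\|f\|_\mu\|g\|_\mu\qquad\text{for all }f\in\cU,\ g\in V.
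\end{equation}
The $u_j$ with $j>d$ lie in $V$ or $W$. Hence \eqref{far}, \eqref{cross} and the min-max principle give
\begin{equation}\label{emp}
\hat\ld_{d+1}\leq2\ld,\qquad R_n(\PVH)\leq R_n(\PV)\leq(1+2\delta)R(\PV).
\end{equation}

\emph{Step 3: the eigenvalue equation.} For $j>d$, write $\hat u_j=f_j+g_j+h_j$ according to the decomposition. By \eqref{emp} and \eqref{weak},
\[
\langle f_j,\hat u_j\rangle_n=\hat\ld_j\|f_j\|^2\leq2M^{-1}\|f_j\|_\mu^2\leq\|f_j\|_n^2/2 .
\]
We expand the left-hand side and use $\langle f_j,g_j\rangle_\mu=0$, \eqref{cross} and \eqref{weak}. This yields $\|f_j\|_n\leq2\delta\sqrt\Gamma\|g_j\|_\mu+2\|h_j\|_n$. Since $\|g_j\|_n\geq(1-\delta)\|g_j\|_\mu$, we obtain
\[
(1-3\delta\sqrt\Gamma)\|g_j\|_\mu\leq\|\hat u_j\|_n+3\|h_j\|_n,\qquad\|f_j\|_\mu\leq2\delta\Gamma\|g_j\|_\mu+2\sqrt\Gamma\|h_j\|_n .
\]
Now take $\ell^2$-norms over $j>d$. We have $\sum_j\|\hat u_j\|_n^2=R_n(\PVH)$, and $\sum_jh_j^2\leq\rho_P\leq CM^{-2}R(\PV)$ on $\Omega$. With \eqref{emp}, it follows that
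\[
R(\PVH)=\sum_{j>d}\big(\|f_j\|_\mu^2+\|g_j\|_\mu^2+\|h_j\|_\mu^2\big)\leq(1+CM^{-1/20})R(\PV).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmB}(ii)]
Take $m=\lceil Dd^{1/D}\rceil$. Then
\begin{equation}\label{scale}
c\leq nM^{-s}\Delta^{s-D}\leq C,\qquad\Delta/M\leq(d/n)^{1/(s-D)}.
\end{equation}
Let $r=\lceil C_*\Delta\rceil$. We choose $C_*\geq1$ so large that $\Lambda\geq6$ and $r\geq\log n$, and then $c_1$ so small that $r\leq aM$. By Lemma \ref{LemBlock}(c), it is likely that all $r$-blocks are good. Then $\|f\|_\mu^2\leq Cne^{2C_0r}\|f\|_n^2$ on $\cH_M$ by Lemma \ref{LemBlock}(b), while $\|f\|_n^2\leq CM^s\|f\|_\mu^2$ by \eqref{nik}. We apply Lemma \ref{LemRed}(c) twice, and use $R_n(\PVH)\leq R_n(\PV)$ and $R(\PV)\geq m^{-2m}$. This gives $R(\PVH)\leq CnM^se^{2C_0r}R(\PV)\leq e^{C_2\Delta}R(\PV)$.
\end{proof}

For (iii), we keep $m$, $M$ and $r$ from the last proof. Let $m_0$ be the largest integer with $\dim\cH_{10m_0}<d$, so that $m_0$ is of order $d^{1/D}$. Let $k=\lfloor c_*\Delta\rfloor$. We first choose $c_*\leq1$ small, and afterwards $C_3$ large and $c_1$ small. In particular, $k\leq\min(m_0,m)$, and $k/\log n$ is as large as we need.

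\begin{lemma}\label{LemNull}
It is likely that there is a polynomial $F$ of degree at most $m_0$ with $\max_\Omega|F|=1$ and $\max_i|F(X_i)|\leq e^{-k}$.
\end{lemma}

\begin{proof}
Let $\xi(x)=x_1$ on the ball and $\xi(x)=D^{-1}\sum_ix_i$ on the cube. For $0<\theta\leq\pi$, the cap $\Omega_\theta=\{x\in\Omega:\xi(x)\geq\cos\theta\}$ is convex, with volume between $c\theta^s$ and $C\theta^s$. Let $j=\lfloor m_0/(sk)\rfloor$, and let $\beta\geq1$ be a constant, fixed below independently of $c_*$. For small $c_*$ we have $j\geq\beta$. By \eqref{scale}, the expected number of sample points in $\Omega_{\beta/j}$ is at most
\[
C\beta^sn(k/m_0)^s\leq C\beta^sk^D(k/\Delta)^{s-D}\leq C\beta^sc_*k^D .
\]
For small $c_*$, Chernoff's bound shows that there are fewer than $(k/D)^D$ such points, except with probability $2^{-(k/D)^D}\leq n^{-3}$. A non-zero polynomial $p$ of degree at most $k$ then vanishes at all of them. Normalize it by $\max_{\Omega_{1/j}}|p|=1$, and let $F=p\,\Psi_j(\xi)^{sk}$.

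The degree of $F$ is at most $skj\leq m_0$, and $\max_\Omega|F|\geq2^{-sk}$ by \eqref{fejer}. If $\xi(x)=\cos(v/j)$ with $\beta\leq v\leq\pi j$, then \eqref{remez} and \eqref{fejer} give
\[
|F(x)|\leq(Cv^s)^k(\pi/v)^{2sk}\leq(C\beta^{-s})^k\leq e^{-k}2^{-sk},
\]
provided that $\beta$ is large. It remains to normalize $F$.
\end{proof}

\begin{lemma}\label{LemEV}
It is likely that $\hat\ld_d\geq e^{-k}\ld_d$.
\end{lemma}

\begin{proof}
Let $r'=\lceil k/(8C_0)\rceil\leq r$. By Lemma \ref{LemBlock}(c), it is likely that all $r$-blocks, and all $r'$-blocks inside $\{\sigma\geq r/M\}$, are good. Let $f\in\cH_M$ and $\sigma(x)\geq Lr/M$, where $L$ is a large constant. Take $y$ from Lemma \ref{LemBlock}(a) with $q=r$.

If $y$ lies in an $r'$-block inside $\{\sigma\geq r/M\}$, then $|f(x)|\leq Ce^{k/8}\max_i|f(X_i)|$. Otherwise $\sigma\leq Cr/M$ on an $r$-block containing $y$. For large $L$, \eqref{loc} gives $\psi_{x,r}\leq e^{-C_0r}$ on this block, and the same bound follows. By \eqref{dil}, we have shown that
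\[
\sup_{t\Omega}f^2\leq Cne^{k/4}\|f\|_n^2\quad\text{for all }f\in\cH_M,\qquad t^2=1-(Lr/M)^2 .
\]
By \eqref{scale}, $t^{2M}\geq\exp(-2L^2r^2/M)\geq e^{-k/4}$ if $c_1$ is small.

Now let $g\in\operatorname{span}(u_1,\dots,u_d)$ and $f=T_t^{-1}\Pi g\in\cH_M$. By Lemma \ref{LemRed}(b),
\[
\ld_dt^{2M}\|f\|^2\leq\ld_d\|g\|^2\leq\|g\|_\mu^2\leq2\|T_tf\|_\mu^2\leq C\sup_{t\Omega}f^2\leq Cne^{k/4}\|f\|_n^2 .
\]
These $f$ form a space of dimension $d$. Hence $\hat\ld_d\geq cn^{-1}e^{-k/2}\ld_d\geq e^{-k}\ld_d$.
\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmB}]
Take $F$ from Lemma \ref{LemNull} and $x\in\Omega$ with $|F(x)|=1$. Markov's inequality for polynomials gives $|\nabla F|\leq CM^2$ on $\Omega$. Hence $|x-X_i|\geq cM^{-2}$ for all $i$, the distance being taken in $\Omega$. For $\tau>0$, let
\[
\gamma(\tau)=\sum_{j\geq1}\frac{\hat u_j(x)^2}{\hat\ld_j+\tau}=\max_{f\in\cH\setminus\{0\}}\frac{f(x)^2}{\|f\|_n^2+\tau\|f\|^2}.
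\]
Set $\tau=\hat\ld_d/(2M^5)$ and $\tau'=\tau/M^3$. By Lemma \ref{LemEV}, $\tau\geq m^{-3m}$. Lemma \ref{LemRed}(a), applied with $m_0$, gives $\tau\leq\hat\ld_d\leq m_0^{-5m_0}$ and $\|\omega F\|^2\leq m_0^{2m_0}$. Testing with $\omega F$, we obtain $\gamma(\tau)\geq ce^{2k}$.

We claim that
\begin{equation}\label{growth}
\gamma(\tau')\geq(1+M^{-5})\gamma(\tau).
\end{equation}
Let $f$ attain $\gamma(\tau)$, with $\|f\|_n^2+\tau\|f\|^2=1$. Then $\sup_\Omega|f-\Pi f|\leq m^{-m}$. Let $\chi(y)=1-|y-x|^2/(4D)$ and $f_1=\chi\,\Pi f$. We have $\chi(x)=1$ and $0\leq\chi(X_i)\leq1-cM^{-4}$. Multiplication by $y_i$ maps the $e_\alpha$ to orthogonal vectors of norm $((\alpha_i+1)/\kappa)^{1/2}$, so $\|f_1\|\leq CM\|f\|$. Therefore
\[
\big(\|f_1\|_n^2+\tau'\|f_1\|^2\big)^{1/2}\leq(1-cM^{-4})(1+m^{-m}),\qquad|f_1(x)|\geq\gamma(\tau)^{1/2}-m^{-m},
\]
which proves \eqref{growth}. On the other hand, splitting the sum at $d$ gives
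\[
\gamma(\tau')-\gamma(\tau)=\sum_{j\geq1}\frac{(\tau-\tau')\hat u_j(x)^2}{(\hat\ld_j+\tau)(\hat\ld_j+\tau')}\leq\frac{\gamma(\tau)}{2M^5}+\frac{\rho_{\PVH}(x)}{\tau'}.
\]
With \eqref{growth} and Lemma \ref{LemEV}, this yields $\rho_{\PVH}(x)\geq cM^{-13}e^k\ld_d$. Finally, $\rho_{\PVH}(x)\leq CM^sR(\PVH)$ by \eqref{nik} and Lemma \ref{LemRed}(a),(c), and $R(\PV)\leq CM^D\ld_d$ by Lemma \ref{LemRed}(b). Hence
\[
R(\PVH)\geq cM^{-13-s-D}e^kR(\PV)\geq e^{k/2}R(\PV),
\]
which is (iii).
\end{proof}

\section{Proof of Theorem \ref{ThmS}}\label{SecS}

For the uniform law on $S^D$, the spherical harmonics of degree $\ell$ are eigenfunctions, and their eigenvalue $b_\ell$ is a constant multiple of the Bessel function $I_{\ell+(D-1)/2}(\kappa)$ \cite{MNY}. In particular, $b_\ell$ is decreasing and $b_{\ell+1}\leq\kappa b_\ell/(2\ell+2)$. By the min-max principle, under Assumption \ref{Ass},
\begin{equation}\label{cluster}
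cb_{\ell+1}\leq\ld_j\leq Cb_{\ell+1}\qquad\text{for }N_\ell<j\leq N_{\ell+1}.
\end{equation}

Take $m=\lfloor\eta n^{1/D}\rfloor$ with a small constant $\eta$. Every cell of a block has measure at least $\Lambda/n$, where $\Lambda=c_0nM^{-D}$ is as large as we wish. Let $r_0=\lceil(\log M)/(40C_0)\rceil$, $\Gamma=M^{1/10}$ and $m'=\lceil M^{2/3}\rceil$. Let $\cE$ be the event that all $r_0$-blocks are good and that
\begin{align}
\Gamma^{-1}\|f\|_\mu^2&\leq\|f\|_n^2\leq\Gamma\|f\|_\mu^2&&\text{for all }f\in\cH_M\cup\cU,\label{S1}\\
\tfrac12\|f\|_\mu^2&\leq\|f\|_n^2\leq2\|f\|_\mu^2&&\text{for all }f\in\cH_{10m'}.\label{S2}
\end{align}
For small $\eta$, this event has probability at least $1-1/n$. Indeed, Lemma \ref{LemBlock}(b),(c) covers the blocks and the lower bound in \eqref{S1}. The other bounds follow from \eqref{nik} and Lemma \ref{LemBern}, and Lemma \ref{LemRed}(b) transfers the bounds to $\cU$.

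Let $U$ be a subspace of $\cU$ or of $\cH_M$, viewed as a space of functions on $\Omega$. For a finite family $S$ of points, let $L_Sg\in U$ be an unweighted least squares fit to $g$ on $S$. The bound \eqref{S1} alone would cost a power of $n$ in the error of this fit. The next lemma removes that factor.

\begin{lemma}\label{LemLS}
Let $\eta$ be small enough and $S=(X_1,\dots,X_n)$. Then, for all $g\in L^2(\mu)$,
\[
\E\big[\|g-L_Sg\|_\mu^2\1_\cE\big]\leq C\min_{f\in U}\|g-f\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the minimum is attained at $f=0$. In this proof, $C$ does not depend on $\eta$. Write $\epsilon_S=g-L_Sg$, and denote the addition of points to a family by $+$. For any family $S'$, the values of $\epsilon_{S'}$ on $S'$ are uniquely determined, and
\begin{equation}\label{insample}
\sum_{z\in S'}\epsilon_{S'}(z)^2\leq\sum_{z\in S'}g(z)^2 .
\end{equation}

\emph{Step 1: local stability.} We work on $\cE$. Let $r(y)\leq r_0$ be the least $r$ such that $y$ lies in a good $r$-block, and let
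\[
A(x)=\sup_{y\in\Omega}\frac{e^{(C_0+1)r(y)}}{1+M|x-y|}\geq2 .
\]
Lemma \ref{LemBlock}(a) with $q=1$ and \eqref{loc} give
\begin{equation}\label{stab}
|f(x)|\leq CA(x)\max_i|f(X_i)|
\end{equation}
for $f\in\cH_M$. By Lemma \ref{LemRed}(b) and \eqref{S1}, this extends to $f\in\cU$. Moreover, $A(z)\leq(1+M|x-z|)A(x)$ for all $x,z$.

Given $x$, choose $y$ attaining at least half of the supremum. Then $A(x)/2$ and $M|x-y|$ are at most $e^{(C_0+1)r(y)}$. If $r(y)>1$, then $y$ lies in a bad $(r(y)-1)$-block. Consequently, either $A(x)\leq C$, or
\begin{equation}\label{witness}
\begin{gathered}
\text{there are $r\geq1$ and a bad $r$-block $Q$ with}\\
\operatorname{dist}(x,Q)\leq e^{Cr}/M\quad\text{and}\quad A\leq e^{Cr}\text{ on }Q\cup\{x\}.
\end{gathered}
\end{equation}
Let $Q^*$ be the set of points within this distance of $Q$. Then $\mu(Q^*)\leq e^{Cr}M^{-D}$, and each point lies in $Q^*$ for at most $e^{Cr}$ of the $r$-blocks.

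\emph{Step 2: adding points.} Let $Y$ be a finite family and $h=\epsilon_S-\epsilon_{S+Y}\in U$. The normal equations give $\sum_Sh^2=\sum_Yh\,\epsilon_{S+Y}$. If $A\leq A_*$ on $Y\cup\{x\}$, then \eqref{stab} yields first $(\sum_Sh^2)^{1/2}\leq CA_*\sum_Y|\epsilon_{S+Y}|$, and then
\begin{equation}\label{update}
|\epsilon_S(x)|\leq|\epsilon_{S+Y}(x)|+CA_*^2\sum_{z\in Y}|\epsilon_{S+Y}(z)|.
\end{equation}
This remains true with $S$ replaced by any larger family, because \eqref{stab} does.

If $A(x)\leq C$, we take $Y=(x)$ and get $\epsilon_S(x)^2\leq C\epsilon_{S+x}(x)^2$. For $x=X$, the right-hand side has expectation at most $C\|g\|_\mu^2$, by exchangeability and \eqref{insample}.

In the case \eqref{witness}, the block $Q$ contains a set $J$ of $j=(Br)^D/2$ empty cells. Let $Y$ consist of one point from each of them, drawn independently from $\mu$ conditioned on the cell. We use \eqref{update} to add $Y$, and once more to add $x$. This gives $\epsilon_S(x)^2\leq e^{Cr}G_Q(S+Y,x)$, where
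\[
G_Q(S',x)=\1_{Q^*}(x)\Big(\epsilon_{S'+x}(x)^2+\sum_{z\in S'\cap Q}\epsilon_{S'}(z)^2\Big).
\]

\emph{Step 3: change of measure.} Let $S'$ be a sample of size $n+j$ from $\mu$, independent of $X$. The function $G_Q$ is non-negative and symmetric in the points of $S'$. Restricting to the event that every cell of $J$ contains exactly one point of $S'$, we find
\begin{align*}
\E G_Q(S',X)&\geq\frac{(n+j)!}{n!}\prod_{I\in J}\mu(I)\;\E\big[\1\{S\text{ misses }J\}\,G_Q(S+Y,X)\big]\\
&\geq\Lambda^j\,\E\big[\1\{S\text{ misses }J\}\,G_Q(S+Y,X)\big].
\end{align*}
By the last sentence of Step 1, exchangeability and \eqref{insample}, the sum of $\E G_Q(S',X)$ over all $r$-blocks is at most $e^{Cr}(1+(n+j)M^{-D})\|g\|_\mu^2\leq\Lambda e^{Cr}\|g\|_\mu^2$. For each block there are at most $4^j$ sets $J$. Summing over $r$, $Q$ and $J$, we conclude that
\[
\E\big[\epsilon_S(X)^2\1_\cE\big]\leq\Big(C+\Lambda\sum_{r\geq1}e^{Cr}(4/\Lambda)^{(Br)^D/2}\Big)\|g\|_\mu^2 .
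\]
The series is bounded if $\Lambda$ is large, that is, if $\eta$ is small.
\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmS}]
Fix $\eta$, and choose $c_1$ such that $c_1n\leq(m/D)^D$. Let $d=N_\ell\leq c_1n$, and work on $\cE$. If $\ell\leq\sqrt M$, then $d\leq(m'/D)^D$. In this case, \eqref{S2} and Lemma \ref{LemRed}(a),(c), applied with $m'$, give $R(\PVH)\leq CR(\PV)$.

Let $\ell>\sqrt M$ and $U=\operatorname{span}(u_1,\dots,u_d)\subset\cU$. For a unit vector $v$ orthogonal to $U$, apply \eqref{S1} and Lemma \ref{LemRed}(c) to $P=I-v\otimes v$. This gives $\|v\|_n^2\leq C\Gamma\ld_{d+1}$. Hence, by \eqref{cluster},
\[
\hat\ld_{d+1}\leq C\Gamma\ld_{d+1}\leq C\Gamma M^{-1/2}\ld_d .
\]
For $j>d$, write $\hat u_j=f_j+g_j$ with $f_j=\PV\hat u_j$, and let $h_j=f_j+L_Sg_j\in U$. Then
\[
\Gamma^{-1}\|h_j\|_\mu^2\leq\|h_j\|_n^2=\langle h_j,\hat u_j\rangle_n=\hat\ld_j\langle h_j,f_j\rangle\leq C\Gamma M^{-1/2}\|h_j\|_\mu\|f_j\|_\mu .
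\]
Thus $\|h_j\|_\mu\leq\|f_j\|_\mu/2$, and so $\|f_j\|_\mu\leq2\|L_Sg_j\|_\mu$. Since $g_j$ is orthogonal to $U$ in $L^2(\mu)$, we get
\[
R(\PVH)\leq4\sum_{j>d}\|g_j-L_Sg_j\|_\mu^2\leq4\sum_{j>d}\|u_j-L_Su_j\|_\mu^2 .
\]
Here the last sum is the squared Hilbert--Schmidt norm of $(I-L_S)(I-\PV):\cH\to L^2(\mu)$, because functions in $\ker\Sigma$ vanish on $\Omega$. By Lemma \ref{LemLS}, its expectation on $\cE$ is at most $C\sum_{j>d}\ld_j$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{CorRate}]
Since $\Delta\leq d^{1/D}$, Theorem \ref{ThmB}(i),(ii) gives $R(\PVH)\leq\exp(Cd^{1/D})R(\PV)$. Lemma \ref{LemRed}(a), applied with the largest $m$ such that $\dim\cH_{10m}\leq d$, gives $R(\PV)\leq\exp(-cd^{1/D}\log d)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorS}]
We have $R(\PVH)\leq R(\hat P_{\leq N_\ell})$. By Theorem \ref{ThmS} and Markov's inequality, the latter is at most $C_2tR(P_{\leq N_\ell})$ with the stated probability. By \eqref{cluster}, $R(P_{\leq N_\ell})\leq R(\PV)+C(N_{\ell+1}-N_\ell)b_{\ell+1}$ and $R(\PV)\geq c(N_{\ell+1}-d)b_{\ell+1}$. Combining these bounds gives the claim.
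\end{proof}

\end{document}
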